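# Rate-Optimal Data-Based Moving Horizon Estimation for Smooth Nonlinear Systems from Noisy State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a moving horizon estimator for an unknown, exponentially detectable nonlinear system from one bounded offline trajectory of length $N$ that excites the operating region. The system has $s\ge2$ bounded derivatives and $d$ states and inputs in total. Offline, the process and output disturbances are bounded by $\varepsilon$, while the state measurements carry independent, zero-mean, sub-Gaussian noise of any level $\sigma\ge1$. For small $\delta=\varepsilon+(\sigma^2\log N/N)^{s/(2s+d)}$, the estimator is, with high probability, robustly exponentially stable on the operating region up to an offset. The offset is $O(\delta)$ if $s\ge d+1$ or if the offline trajectory stays in that region. Otherwise, it is bounded by a fixed power of $\delta$. No method improves on the order $\delta$ in the worst case. If the offline outputs also carry Gaussian noise of fixed variance, the worst-case offset can decay only logarithmically.

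## I. INTRODUCTION

Monitoring and control often require physical variables that cannot be measured during operation. Moving horizon estimation (MHE) reconstructs them by fitting a trajectory to recent inputs and outputs. Its main attraction is that it handles nonlinear dynamics and constraints [1].

Wolff, Lopez and Müller [2] showed that, for linear systems, the model in MHE can be replaced by recorded data through the fundamental lemma [3]. Since inputs and outputs do not determine the physical coordinates, they assume, as does [4], that the state is measured exactly in an offline experiment. They point out that this may call for expensive laboratory equipment and leave the effect of offline noise open.

For linear systems, bounded offline noise was subsequently treated in [5], and a sample complexity analysis for Gaussian noise is given in [6]. Nonlinear schemes use Gaussian processes [7] or learned liftings [8], and their accuracy depends on that of the learned representation. Noisy regressors in Gaussian process training are considered in [9]. Another approach regresses the state on input/output windows [10], [11], so that the regression dimension grows with the window length. The error bound of [11] contains a term proportional to the size of the offline state errors. The identification method of [12] couples learning with MHE but gives no statistical guarantee.

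This raises the question whether a long experiment can compensate for a poor state sensor. The obstacle is that the measured state is also the argument of the unknown dynamics. With exact arguments, a smooth function can be learned at a polynomial rate [13], also along a single trajectory [14]. With Gaussian errors in the arguments, the optimal rate of static regression is only logarithmic [15].

We show that detectability and accurate outputs remove this obstacle. The contribution has three parts, all for smooth, exponentially detectable systems and independent, unbiased, sub-Gaussian state noise.

First, $O(\log N)$ linear least-squares problems recover the states of any bounded offline trajectory with root-mean-square error $O(\delta)$. This needs no initial model and no stability, mixing or excitation assumption.

Second, under an excitation condition, we obtain a robustly stable MHE scheme. Its offset is $O(\delta)$ if $s\ge d+1$ or if the offline trajectory stays in the excited region. The state noise thus costs no more than in regression with exact arguments.

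Third, we prove that this order is optimal, and that polynomial rates are impossible in general if the offline outputs have Gaussian noise as well. We are not aware of an earlier minimax-optimal guarantee for nonlinear data-based MHE with noisy state data.

Several ingredients are borrowed. Grouping times with similar measurement windows goes back to Lalley [16], who also showed that Gaussian noise can prevent the denoising of chaotic orbits. Learning a filter by regression on its own earlier estimates appears in [17], [18]. We control data reuse by description length as in [19], remove first-order errors by sample splitting as in [20], and use the discounted MHE analysis of [21], [22]. The main new step is that detectability makes a certain additive regression contract the state error, globally and without knowledge of the dynamics.

Section II describes the setting. Section III presents the scheme and its guarantees. Section IV gives the lower bounds, and Section V concludes.

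## II. PRELIMINARIES AND SETUP

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $|\cdot|$ for the Euclidean and the induced norm, and $(a,b)$ for stacked vectors. Cubes are axis-parallel. For a sequence $a_0,\dots,a_N$, let $\|a\|_N^2=N^{-1}\sum_t|a_t|^2$.

Consider the unknown system
$$x(t+1)=f(x(t),u(t))+w(t),\qquad y(t)=g(x(t),u(t))+v(t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Set $z=(x,u)$, $d=n+m$, $F=(f,g)$, $\omega=(w,v)$ and $\Omega=[-R,R]^d$.

**Assumption 1 (smoothness).** For an integer $s\ge2$, $F$ is $C^s$ on $[-2R,2R]^d$, and its partial derivatives of orders $0,\dots,s$ have norm at most $M$.

**Assumption 2 (detectability).** There are $c_0\ge1$ and $\lambda\in(0,1)$ with the following property. For all inputs in $[-R,R]^m$ and all sequences $x,x'$ in $[-2R,2R]^n$, the difference $e=x-x'$ satisfies, for all $t\ge0$,
$$|e(t)|\le c_0\lambda^t|e(0)|+c_0\sum_{k=0}^{t-1}\lambda^{t-1-k}\big|(e(k+1),0)-F(x(k),u(k))+F(x'(k),u(k))\big|.\tag{2}$$

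Up to sign, the last vector consists of the differences of the process disturbances and of the noise-free outputs. Hence (2) is exponential incremental input/output-to-state stability, the usual detectability notion in nonlinear MHE [22], [23].

As in [2], there is an offline and an online phase. Offline signals carry the time as a subscript.

**Assumption 3 (offline data).** The offline trajectory of (1) satisfies $z_t\in\Omega$ and $|\omega_t|\le\varepsilon$ for $t\in\mathbb I_{[0,N]}$, where $N\ge3$. We record $u_t$, $y_t$ and $\tilde x_t=x_t+\xi_t$. Given the trajectory, the $\xi_t$ are independent and satisfy $\mathbb E\exp(a^\top\xi_t)\le\exp(\sigma^2|a|^2/2)$ for all $a$, where $\sigma\ge1$.

We treat this trajectory as fixed. The input may be generated by feedback from $y$, but not from $\tilde x$. The distribution of $\xi_t$ is unknown and may depend on $t$.

**Assumption 4 (excitation).** The operating region $Z\subseteq\Omega$ is a nonempty union of closed cubes of side $\kappa\in(0,1]$. Every cube $Q\subseteq Z$ of side at least $\rho:=N^{-1/(d+2)}$ contains $z_t$ for at least $\kappa N\operatorname{vol}(Q)$ indices $t<N$.

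This replaces persistency of excitation. The offline trajectory may leave $Z$.

Online, only $u$ and $y$ are measured, and the state lies in a known set $\mathcal X\subseteq[-R,R]^n$. An estimator computes $\hat x(t)$ from a prior $\hat x(0)\in\mathcal X$ and the inputs and outputs up to time $t$.

**Definition 1.** An estimator is *robustly exponentially stable (RES) on $Z$ with offset $\Delta$* if there are $c_1\ge1$ and $\mu\in(0,1)$ such that
$$|x(t)-\hat x(t)|\le c_1\mu^t|x(0)-\hat x(0)|+c_1\sum_{k=0}^{t-1}\mu^{t-1-k}|\omega(k)|+\Delta\tag{3}$$
for all priors, all $t$, and all trajectories of (1) with $z(k)\in Z$ for $k<t$ and $x(k)\in\mathcal X$ for $k\le t$.

We call $n,m,p,s,R,M,c_0,\lambda,\kappa$ the *class constants*. The designer knows these, $\varepsilon$ and $\sigma$, but neither $F$ nor $Z$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on the class constants and may change between occurrences. Finally, let
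$$\delta:=\varepsilon+\Big(\frac{\sigma^2\log N}{N}\Big)^{s/(2s+d)}.$$
Then $\delta\ge N^{-1/2}$, and
$$Nh^{2s+d}\ge\sigma^2\log N\qquad\text{whenever }h\ge\delta^{1/s}.\tag{4}$$

## III. ROBUST DATA-BASED MHE

The scheme denoises the offline states, builds a library of transitions, and fits these transitions to the online measurements.

**Step 1 (denoising).** Fix integers $\ell_0>\ell\ge1$ and $r\in(0,1)$. Divide the times $t\in\mathbb I_{[\ell_0,N]}$ into *groups* according to the values of
$$\lfloor u_{t-j}/r\rfloor,\quad\lfloor y_{t-j}/r\rfloor,\qquad j\in\mathbb I_{[1,\ell_0]},$$
with entrywise rounding. Start from $x^{(0)}=0$, and let $K$ be the largest integer with $2^{-Ks}\ge\delta$.

In round $k=1,\dots,K$, partition $\mathbb R^d$ into half-open cubic cells of side $r2^{-k}$. Let $\mathcal V_k$ be the space of scalar sequences that vanish for $t<\ell_0$ and, on each group, have the form
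$$t\mapsto\sum_{j=1}^{\ell}\Big[\varphi_j\big(x^{(k-1)}_{t-j},u_{t-j}\big)+b_j^\top y_{t-j}\Big].\tag{5}$$
Here $\varphi_j$ is a polynomial of degree less than $s$ on each cell. Both $\varphi_j$ and $b_j$ may depend on the group.

Choose an orthonormal basis of $\mathcal V_k\subseteq\mathbb R^{N+1}$ by a fixed rule. For each coordinate of $\tilde x$, compute its least-squares coefficients in this basis, clip them to $[-2R\sqrt N,2R\sqrt N]$, and round them to the nearest integers. Form the corresponding sequence and clip its entries to $[-R,R]$. This defines $x^{(k)}$.

Each nonlinear summand in (5) depends on only one time instant. For this reason, the window length will not enter the rate.

**Step 2 (library).** This step takes a *pilot* sequence $\check x_t\in[-R,R]^n$, an index set $\mathcal T\subseteq\mathbb I_{[0,N-1]}$, a bandwidth $h$ and a constant $\Lambda$. Put $\check z_t=(\check x_t,u_t)$. Let $\mathcal G\subseteq\Omega$ be a grid of $O(h^{-sd})$ points such that each point of $\Omega$ is within $h^s$ of $\mathcal G$.

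For $\zeta\in\mathcal G$, let $\psi_\zeta(z)$ be the vector of monomials of degree less than $s$ in $(z-\zeta)/h$. Let $\Phi_\zeta$ have the columns $\psi_\zeta(\check z_t)$ for those $t\in\mathcal T$ with $|\check z_t-\zeta|\le2\sqrt d\,h$. Call $\zeta$ *admissible* if $\Phi_\zeta$ has a right inverse $W$ each of whose columns $\alpha$ satisfies
$$\|\alpha\|_1\le\Lambda,\qquad\|\alpha\|_\infty\le\Lambda/(Nh^d).\tag{6}$$
This is a linear feasibility problem and a local counterpart of the rank condition in [3].

For admissible $\zeta$, select such a $W$ by a fixed rule, set $\alpha(z)=W\psi_\zeta(z)$, and define
$$P_\zeta(z)=\sum_t\alpha_t(z)\,(\check x_{t+1},y_t),$$
$$\hat F(\zeta)=\sum_t\alpha_t(\zeta)\Big[(\tilde x_{t+1},y_t)-\partial_xP_\zeta(\check z_t)(\tilde x_t-\check x_t)\Big].\tag{7}$$
The last term cancels the first-order effect of the pilot error. The library is $\mathcal D=\{(\zeta,\hat F(\zeta)):\zeta\text{ admissible}\}$.

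**Step 3 (online MHE).** Let $\mathcal X_h\subseteq\mathcal X$ be a set of $O(h^{-sn})$ points such that each point of $\mathcal X$ is within $h^s$ of $\mathcal X_h$. At time $t\ge1$, with horizon $L$ and $L_t=\min\{t,L\}$, solve
$$\begin{aligned}
\underset{\bar x,\,\nu}{\text{minimize}}\quad&\lambda^{L_t}|\bar x(t-L_t)-\hat x(t-L_t)|^2+\sum_{k=t-L_t}^{t-1}\lambda^{t-1-k}|\nu(k)|^2\\
\text{s.t.}\quad&(\bar x(k),u(k),\bar x(k+1),y(k))-\nu(k)\in\mathcal D,\quad k\in\mathbb I_{[t-L_t,t-1]},\\
&\bar x(k)\in\mathcal X_h,\quad k\in\mathbb I_{[t-L_t,t]}.
\end{aligned}\tag{8}$$
The estimate $\hat x(t)$ is the final state of a minimizer. If $\mathcal D$ is empty, set $\hat x(t)=\hat x(0)$.

**Complete design.** Fix a number $J$ of passes, and draw independent uniform colors $\iota_t\in\mathbb I_{[0,J]}$. Obtain the first pilot by applying Step 1 to
$$(J+1)\mathbf 1_{\{\iota_t=0\}}\tilde x_t.\tag{9}$$
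By Hoeffding's lemma, these measurements satisfy Assumption 3 with $C\sigma$ in place of $\sigma$, and Step 1 is run with this noise level. In pass $j=1,\dots,J$, apply Step 2 with $\mathcal T_j=\{t<N:\iota_t=\iota_{t+1}=j\}$ and bandwidth $h_j$, where
$$h_1=\max\{\delta^{1/s},\delta^{2/(s+d+1)}\},\qquad h_{j+1}=\max\{\delta^{1/s},h_j^{2s/(s+1)}\}.\tag{10}$$
If $j<J$, obtain the next pilot by running (8) on the offline inputs and outputs, with prior zero and constraint set $[-R,R]^n$. The last library is used online.

**Theorem 1 (denoising).** Suppose Assumptions 1–3 hold. There are $\ell,\ell_0,r,\delta_0,C$, depending only on the class constants, such that for $\delta\le\delta_0$, Step 1 yields
$$\|x^{(K)}-x\|_N\le C\delta$$
with probability at least $1-N^{-2}$.

**Theorem 2 (RES of MHE).** Suppose Assumptions 1–4 hold. There are design constants and $\delta_0,L_0,C,c_1,\mu$, depending only on the class constants, such that for $\delta\le\delta_0$ and $L\ge L_0$, each of the following holds with probability at least $1-1/N$.

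(a) With $J=1$, the scheme is RES on $Z$ with offset $C\delta^{\min\{1,\,2s/(s+d+1)\}}$. In particular, the offset is $C\delta$ if $s\ge d+1$.

(b) If also $z_t\in Z$ for all $t<N$, the scheme with $J=1+\lceil4\log(d+3)\rceil$ is RES on $Z$ with offset $C\delta$, for every $s\ge2$.

The probability refers to the offline noise and the colors. On the good event, (3) holds for all online trajectories in Definition 1 simultaneously.

We begin by turning detectability into a linear identity.

**Lemma 1.** Let $\tau\in\mathbb I_{[\ell,N]}$ and $A_j=\partial_xF(z_{\tau-j})$. There are matrices with $|G_0|\le\sqrt n\,c_0\lambda^\ell$ and $|G_j|\le\sqrt n\,c_0\lambda^{j-1}$ such that, for all $e_0,\dots,e_\ell\in\mathbb R^n$,
$$e_0=G_0e_\ell+\sum_{j=1}^\ell G_j\big[(e_{j-1},0)-A_je_j\big].\tag{11}$$

**Proof:** Write $q_j=(e_{j-1},0)-A_je_j$. Apply (2) to the segments $x_{\tau-j}+\vartheta e_j$ and $x_{\tau-j}$, divide by $\vartheta$, and let $\vartheta\downarrow0$. This gives
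$$|e_0|\le c_0\lambda^\ell|e_\ell|+c_0\sum_{j=1}^\ell\lambda^{j-1}|q_j|.$$
Each entry of $e_0$ is therefore a linear functional on the subspace of attainable tuples $(e_\ell,q_1,\dots,q_\ell)$, dominated by the norm on the right. Extend it to all tuples by the Hahn–Banach theorem. The $n$ extensions provide the rows of $G_0,\dots,G_\ell$. $\blacksquare$

**Proof of Theorem 1:** The constants $C_0$ and $C_1$ below do not depend on $\ell,\ell_0,r$. Choose $\ell$, $r$, $\ell_0$ and $\delta_0$, in this order, such that
$$\sqrt n\,c_0\lambda^\ell\le2^{-s-2},\qquad\frac{C_1r}{1-\lambda}\le2^{-s-2},\qquad\lambda^{\ell_0-\ell}\le r,\qquad\delta_0\le r.\tag{12}$$
Since inputs and outputs are bounded, there are at most $C$ groups, and $\dim\mathcal V_k\le C2^{kd}$. Let $E_k=\|x^{(k)}-x\|_N$.

*Groups localize the state.* If $t$ and $\tau$ lie in one group, their preceding $\ell_0$ inputs and outputs differ by $O(r)$. Apply (2) to the two state segments, using the inputs of the first. Since $F$ is Lipschitz and $\varepsilon\le r$, each residual in (2) is $O(r)$. With (12), we obtain
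$$|z_{t-j}-z_{\tau-j}|\le C_0r,\qquad j\in\mathbb I_{[1,\ell]}.\tag{13}$$

*The space $\mathcal V_k^n$ contains an improved estimate.* Fix a representative $\tau$ of each group, with the matrices of Lemma 1. For $t$ in that group and $j\in\mathbb I_{[1,\ell]}$, consider the cell containing $(x^{(k-1)}_{t-j},u_{t-j})$. If this cell has a point whose state part is within $2C_0r$ of $x_{\tau-j}$, set $x_j^\circ=x^{(k-1)}_{t-j}$. Otherwise, set $x_j^\circ=x_{\tau-j}$. Further, let
$$x_0^\circ=0,\qquad z_j^\circ=(x_j^\circ,u_{t-j}),\qquad e_j=x_{t-j}-x_j^\circ.$$
For $j\ge1$, both cases give
$$|z_j^\circ-z_{\tau-j}|\le(3C_0+\sqrt n)r,\qquad|e_j|\le|x_{t-j}-x^{(k-1)}_{t-j}|.\tag{14}$$
Indeed, in the second case (13) shows that $|e_j|\le C_0r$, whereas the previous error exceeds $C_0r$.

By (13), (14) and Taylor's theorem, $F(z_{t-j})=F(z_j^\circ)+A_je_j+O(r|e_j|)$. Together with (1), this yields
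$$(e_{j-1},0)-A_je_j=F(z_j^\circ)-(x_{j-1}^\circ,y_{t-j})+O(r|e_j|+\varepsilon).$$
Since $e_0=x_t$, substitution in (11) gives
$$\Big|x_t-\sum_{j=1}^\ell G_j\big[F(z_j^\circ)-(x_{j-1}^\circ,y_{t-j})\big]\Big|\le\sqrt n\,c_0\lambda^\ell|e_\ell|+C_1\sum_{j=1}^\ell\lambda^{j-1}(r|e_j|+\varepsilon).\tag{15}$$

On each cell, $z_j^\circ$ is an affine function of $(x^{(k-1)}_{t-j},u_{t-j})$ with Lipschitz constant at most one. Replacing $F(z_j^\circ)$ cellwise by a Taylor polynomial of degree $s-1$ costs $O(2^{-ks})$. After this replacement, each coordinate of the sum on the left of (15) has the form (5). The first $\ell_0$ times contribute $O(N^{-1/2})$ to $\|\cdot\|_N$. Since $\varepsilon,N^{-1/2}\le\delta\le2^{-ks}$, the triangle inequality, (12) and (14) imply
$$\min_{a\in\mathcal V_k^n}\|x-a\|_N\le2^{-s-1}E_{k-1}+C2^{-ks}.\tag{16}$$

*Noise.* The space $\mathcal V_k$ depends on $\xi$ only through the integers computed in earlier rounds. There are at most $C2^{kd}$ of these, each of size $O(\sqrt N)$. Thus $\mathcal V_k$ belongs to a deterministic family of at most $\exp(C2^{kd}\log N)$ spaces.

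For the orthogonal projection $\Pi$ onto a fixed space of dimension $D$, a $\frac12$-net of its unit sphere gives
$$\mathbb P(|\Pi\xi|>a)\le5^D\exp(-a^2/(8\sigma^2)).$$
Let $\Pi_k$ project onto $\mathcal V_k^n$. A union bound over the family, and (4) with $h=2^{-k}$, show that
$$\|\Pi_k\xi\|_N\le C\sigma\sqrt{2^{kd}\log N/N}\le C2^{-ks}$$
outside an event of probability $2^{-k}N^{-2}$.

The coefficients of the true coordinate sequences are at most $2R\sqrt N$ in magnitude, so neither clipping operation increases the error. Rounding adds at most $C\sqrt{2^{kd}/N}\le C2^{-ks}$. Hence, with probability at least $1-N^{-2}$,
$$E_k\le2^{-s-1}E_{k-1}+C2^{-ks}\qquad\text{for all }k\le K.$$
As $E_0\le C$, induction gives $E_K\le C2^{-Ks}\le C\delta$. $\blacksquare$

An average error bound does not suffice for (3). The next lemma gives uniform accuracy $h^s$ from a pilot of local accuracy only $h^{(s+1)/2}$.

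**Lemma 2.** Consider pass $j$ with bandwidth $h\in[\delta^{1/s},c]$, and let $e_t=x_t-\check x_t$ and $b=C_*h^{(s+1)/2}$ for some $C_*\ge1$. For a suitable $\Lambda$, the following holds outside an event of probability $2N^{-2}$. If
$$|e_t|\le b+\beta_t\ \text{ for all }t,\qquad\sum_t\beta_t^2\le Nh^db^2\tag{17}$$
for some $\beta_t\ge0$, then

(i) every $\zeta\in\mathcal G$ within $h^s$ of $Z$ is admissible, and

(ii) $|\hat F(\zeta)-F(\zeta)|\le Ch^s$ for every admissible $\zeta$.

Here $c$ and $C$, but not $\Lambda$, may depend on $C_*$.

**Proof:** (i) Take $z\in Z$ with $|z-\zeta|\le h^s$ and a cube $Q\subseteq Z$ of side $h$ containing $z$. Divide $Q$ into $s^d$ equal subcubes. Their centers form a tensor grid, on which no nonzero polynomial of degree less than $s$ vanishes. By scaling and compactness, there is $\gamma\in(0,1/(4s))$, depending only on $s$ and $d$, with the following property. If one point is selected within maximum-norm distance $2\gamma h$ of each center, the matrix of their vectors $\psi_\zeta$ has a right inverse with bounded entries. All such points lie in $Q$, hence within $2\sqrt d\,h$ of $\zeta$.

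By (4), $\rho\le h^{1+2/(d+2)}\le\gamma h$ for small $h$. Fix a lattice of cubes of side $\gamma h$. By Assumption 4, each lattice cube in $Z$ is visited at least $\kappa N(\gamma h)^d$ times. At least half of these times have the same parity, and those belong to $\mathcal T_j$ independently with probability $(J+1)^{-2}$. There are at most $CN$ such cubes, and $Nh^d\ge h^{-2s}\log N$. By Chernoff's bound, with probability at least $1-N^{-2}$, each of them is visited at $c_2Nh^d$ or more times of $\mathcal T_j$. The constant $c_2>0$ does not depend on $C_*$.

The maximum-norm $\gamma h$-neighborhood of each center contains such a lattice cube. For small $h$ we have $b\le\gamma h/2$, so by (17) the number of times with $|e_t|>\gamma h$ is at most
$$4Nh^db^2/(\gamma h)^2\le CNh^{d+1}\le c_2Nh^d/2.$$
We can therefore make at least $c_2Nh^d/2$ disjoint selections of pilot points as above. The average of their right inverses, padded with zeros, satisfies (6) for a constant $\Lambda$.

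(ii) Let $\zeta$ be admissible. For each column $\alpha$ of $W$, (6), (17) and the Cauchy–Schwarz inequality give
$$\sum_t|\alpha_t||e_t|^2\le4\Lambda b^2,\qquad\sum_t|\alpha_t||e_t|\le2\Lambda b,\tag{18}$$
and likewise with $e_{t+1}$. Note that $\alpha(\zeta)$ is one of these columns.

Write the Taylor polynomial of $F$ at $\zeta$ of degree $s-1$ as $\Theta\psi_\zeta$. Since $\varepsilon\le h^s\le b$,
$$(\check x_{t+1},y_t)=\Theta\psi_\zeta(\check z_t)+O(b+|e_t|+|e_{t+1}|).$$
By $\Phi_\zeta W=I$ and (18), the coefficients of $P_\zeta$ in the basis $\psi_\zeta$ differ from $\Theta$ by $O(b)$. Consequently,
$$|\partial_xP_\zeta(\check z_t)-\partial_xF(\check z_t)|\le Cb/h\le C.$$
Expanding $F(z_t)$ about $\check z_t$, the bracket in (7) becomes
$$F(\check z_t)+O\big(\varepsilon+|e_t|^2+|e_t|b/h\big)+(\xi_{t+1},0)-\partial_xP_\zeta(\check z_t)\xi_t.$$
Because the weights reproduce polynomials, the weighted sum of the first term is $F(\zeta)+O(h^s)$. By (18), that of the second is $O(\varepsilon+b^2/h)=O(h^s)$.

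For the noise terms, condition on all colors and on the measurements of colors less than $j$. This fixes the pilot, $W$, $P_\zeta$ and the validity of (17). The noise variables in (7) have color $j$, so they remain independent and sub-Gaussian. By (6), the squared norms of their coefficients sum to at most $C/(Nh^d)$. Since $|\mathcal G|\le CN^{d/2}$, a union bound shows that, with probability at least $1-N^{-2}$, all noise sums are at most
$$C\sigma\sqrt{\log N/(Nh^d)}\le Ch^s,$$
where we used (4). $\blacksquare$

**Proof of Theorem 2:** We first show that (i) and (ii) make (8) RES with offset $Ch^s$. Put
$$\eta(t)=|x(t)-\hat x(t)|,\qquad S(t)=\sum_{k=t-L_t}^{t-1}\lambda^{(t-1-k)/2}|\omega(k)|.$$
Round the true states to $\mathcal X_h$ and the points $z(k)$ to $\mathcal G$. This gives a feasible candidate with $|\nu(k)|\le|\omega(k)|+Ch^s$. Thus the optimal value $V^*$ satisfies
$$\sqrt{V^*}\le\lambda^{L_t/2}\eta(t-L_t)+S(t)+Ch^s.$$

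Let $M'$ be a Lipschitz constant of $F$ on $\Omega$. By (ii), a minimizer satisfies
$$|(\bar x(k+1),y(k))-F(\bar x(k),u(k))|\le(1+M')|\nu(k)|+Ch^s.$$
Moreover, its deviation from the prior is at most $\lambda^{-L_t/2}\sqrt{V^*}$, and $\sum_k\lambda^{t-1-k}|\nu(k)|\le\sqrt{V^*/(1-\lambda)}$. Applying (2) to $x$ and $\bar x$ gives
$$\eta(t)\le C_2\big[\lambda^{L_t/2}\eta(t-L_t)+S(t)\big]+Ch^s,\tag{19}$$
where $C_2\ge1$ depends only on $c_0,\lambda,M'$. Set $\mu=\lambda^{1/4}$ and choose $L_0$ with $C_2\mu^{L_0}\le1$. For $L\ge L_0$, the coefficient of $\eta(t-L)$ in (19) is at most $\mu^L$. Iteration yields (3) with $c_1=C_2$ and offset $Ch^s/(1-\mu)$.

(a) By Theorem 1 applied to (9), the first pilot satisfies
$$\sum_t|e_t|^2\le CN\delta^2\le CNh_1^{s+d+1}.$$
Hence (17) holds with $\beta_t=|e_t|$. Lemma 2 gives the offset $Ch_1^s$, which is the claim.

(b) Suppose pass $j$ gives offset $Ch_j^s$. Since the offline trajectory stays in $Z$ and $\varepsilon\le h_j^s$, (3) and (10) show that the next pilot satisfies
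$$|e_t|\le Ch_j^s+C\mu^t\le Ch_{j+1}^{(s+1)/2}+C\mu^t.$$
By (4), $Nh_{j+1}^{d+s+1}\ge1$. Therefore (17) holds with $\beta_t=C\mu^t$ and a suitable $C_*$, and pass $j+1$ gives offset $Ch_{j+1}^s$.

The exponent of $\delta$ in $h_j^s$ starts at $4/(d+3)$ or more and grows by a factor of at least $4/3$ per pass until it reaches one. Hence $h_J^s=\delta$. Since $J$ is fixed, all constants remain bounded. For small $\delta_0$, Lemma 2 applies in every pass, and the total failure probability is at most $(2J+1)N^{-2}\le1/N$. $\blacksquare$

**Remark 1.** If $\varepsilon>0$ and $N/\log N\ge\sigma^2\varepsilon^{-(2s+d)/s}$, then $\delta\le2\varepsilon$. An offset $C\delta$ then has the same order as the disturbance term of (3) for online disturbances of size $\varepsilon$. The state sensor can be very crude. Comparing a state coordinate with an independent uniform threshold in $[-R,R]$ and reporting $\pm R$ satisfies Assumption 3, so one bit per coordinate and sample suffices.

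**Remark 2.** For fixed class constants, the design uses $O(\log N)$ least-squares problems and polynomially many linear programs of polynomial size. Dynamic programming solves (8) globally in $O(L|\mathcal X_h|^2|\mathcal D|)$ operations, which is polynomial in $N$. However, the degree of this polynomial grows with $d$, and the number of groups can be exponential in $\ell_0(m+p)$. The theorems establish rates; we make no claim that the constants are practical.

## IV. WORST-CASE EXAMPLES

Two families of systems show what no design can achieve. A *design method* is any possibly randomized map from the offline data to an estimator. Throughout, $\mathcal X=[-R,R]^n$ and $\xi_t\sim\mathcal N(0,\sigma^2I)$.

We use two observations. First, (3) with an exact prior and no online disturbance implies
$$|\hat x(1)-f(z(0))|\le\Delta\qquad\text{if }z(0)\in Z\text{ and }f(z(0))\in\mathcal X.\tag{20}$$

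Second, suppose that $Z$ is a cube and that $cN$ of the points $z_t$ are independent with densities at least $c$ on $Z$. Then Assumption 4 holds for a fixed $\kappa$ with probability tending to one, even with $\rho/2$ in place of $\rho$. To see this, apply Chernoff's bound to the lattice cubes of side $\rho/8$, whose expected counts are at least $cN^{2/(d+2)}$. These cubes fill a fraction $2^{-d}$ or more of any cube of side at least $\rho/2$.

**Theorem 3 (optimality).** Let $n,m,p\ge1$ and $s\ge2$. There are values of the remaining class constants and $c>0$ such that the following holds for all $\sigma\ge1$, $\varepsilon\in[0,1]$ and $N\ge N_0(\sigma)$. For every design method, there are a system and an offline trajectory in $Z$ satisfying Assumptions 1–4 for which the estimator is RES with offset $c\delta$ with probability at most $1/2$.

**Proof:** Let $R=2$, $Z=[-1,1]^d$, $g=0$ and
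$$f_0(x,u)=(u^1,x^1,\dots,x^{n-1}),$$
where superscripts denote coordinates. If the initial state and the inputs have independent uniform entries in $[-1,1]$, points $z_t$ that are $n+1$ steps apart are independent and uniform on $Z$. Fix a realization $z_t^0$ that is exciting down to side $\rho/2$.

Let $h=(\sigma^2\log N/N)^{1/(2s+d)}$. Take $B\ge ch^{-d}$ smooth bump functions $\phi_i$ with disjoint supports in $[-\frac12,\frac12]^d$, height $ah^s$, and derivatives up to order $s$ bounded by $Ca$. Set $f_i=f_0+(\phi_i,0,\dots,0)$.

For a small constant $a$, each $f_i$ contracts the state norm $\sum_j2^{-j}|x^j|$ by the factor $3/4$. Hence Assumptions 1 and 2 hold uniformly. With the same initial state and inputs, the trajectory of $f_i$ stays in $Z$, because $|u^1|\le\frac12$ wherever $\phi_i\ne0$. It is within $Ch^s$ of $z^0$. Since $s>1$, we have $Ch^s\le\rho/4$ for large $N$, so Assumption 4 holds as well.

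By contraction, the sum of squared deviations of this trajectory from $z^0$ is at most $C\sum_t\phi_i(z_t^0)^2$. Since the supports are disjoint, the laws $\mathbb P_i$ of the data satisfy
$$\frac1B\sum_{i=1}^B\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le\frac{Ca^2Nh^{2s+d}}{\sigma^2}=Ca^2\log N.$$
Fano's inequality [24] bounds the average probability of identifying $i$ by $(Ca^2\log N+\log2)/\log B$. As $\log B\ge c\log N$ for large $N$, this is at most $1/2$ for small $a$. By (20), an estimator with offset below $ah^s/2$ identifies $i$.

Finally, $f_0$ without disturbance and $f_0+(\varepsilon,0,\dots,0)$ with disturbance $w_t=-(\varepsilon,0,\dots,0)$ generate the same data. By (20), no estimator has offset below $\varepsilon/2$ for both. The claim follows from $\max\{\varepsilon,h^s\}\ge\delta/2$. $\blacksquare$

One might hope that zero-mean output noise averages out as the state noise does. The second example shows that this cannot happen at a polynomial rate.

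**Theorem 4 (noisy outputs).** Let $(n,m,p)=(3,4,2)$ and $s\ge2$. Suppose that, offline, $w_t=0$ and the $v_t\sim\mathcal N(0,\sigma_y^2I)$ are independent of each other and of $\xi$, with fixed $\sigma_y>0$. There are class constants and $c=c(s,\sigma,\sigma_y)>0$ such that the following holds for large $N$. For every design method, there are a system and an offline trajectory in $\Omega$ satisfying Assumptions 1, 2 and 4 for which the estimator is RES with offset $c(\log N)^{-s}$ with probability at most $2/3$.

**Proof:** *Systems.* Choose smooth functions $\operatorname{sg}$ and $\chi$ such that $\operatorname{sg}(a)=\operatorname{sign}(a)$ for $|a|\ge\frac14$, $\chi=0$ on $(-\infty,\frac14]$, and $\chi=1$ on $[\frac34,\infty)$. For an integer $k$, let $g=(x^1,x^2)$ and
$$f_\pm(x,u)=\begin{pmatrix}3x^1-2\operatorname{sg}(x^1)+u^1\\ \chi(u^4)\,\big(x^2+\operatorname{sg}(x^1)/k\big)+u^2\\ \pm k^{-s}\chi(u^4-1)\cos(\pi kx^2/2)+u^3\end{pmatrix}.$$
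With $R=3$, Assumption 1 holds uniformly in $k$. So does Assumption 2, because $f_\pm$ is a Lipschitz function of $g$ and $u$.

Let $\sigma_0=\min\{\sigma,\sigma_y\}/4$, and let $p_0>0$ be the integral of the minimum of the densities of $\mathcal N(\pm1,\sigma_0^2)$. We take $k=\lceil2\log N/p_0\rceil$.

*Trajectories.* Draw independent uniform signs $\theta_t$ and independent uniform vectors $\eta_t\in[-\frac1{12},\frac1{12}]^4$. Let $o_t$ be periodic, with each period consisting of $k$ ones, then $k$ twos, then one zero. Set $b_0=q_0=0$ and
$$a_t=\tfrac23\sum_{j\ge0}3^{-j}\theta_{t+j},\qquad b_{t+1}=\mathbf 1_{\{o_t\ne0\}}(b_t+\theta_t/k),$$
$$q_{t+1}=\pm k^{-s}\mathbf 1_{\{o_t=2\}}\cos\big(\pi k(b_t+\eta_t^2)/2\big).$$
We have $\theta_ta_t\in[\frac13,1]$ and $a_{t+1}=3a_t-2\theta_t$. Hence $x_t=(a_t+\eta_t^1,\,b_t+\eta_t^2,\,q_t+\eta_t^3)$ is an undisturbed trajectory, with $z_t\in\Omega$, for the input
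$$u_t=\big(\eta_{t+1}^1-3\eta_t^1,\ \ \eta_{t+1}^2-\mathbf 1_{\{o_t\ne0\}}\eta_t^2,\ \ \eta_{t+1}^3,\ \ o_t+\eta_t^4\big).$$

*Excitation.* Let $z^*=(1,0,0,0,0,0,2)$ and $Z=z^*+[-0.01,0.01]^7$. Call $t$ good if $o_t=2$, $|b_t|\le0.01$ and $\theta_t=\dots=\theta_{t+4}=1$. The last condition implies $|a_t-1|\le0.01$. Since $b_t$ has variance at most $2/k$, a time with $o_t=2$ is good with probability at least $2^{-6}$ for large $N$. These events have dependence range $O(k)$. By Chebyshev's inequality, there are at least $N/200$ good times with probability tending to one.

At a good time, given $\theta$ and $\eta_{t-1}$, the point $z_t$ is uniform on a parallelepiped of volume $6^{-7}$ that contains $Z$ for large $k$. Given $\theta$, points three steps apart are independent. The second observation therefore gives Assumption 4 with probability tending to one.

*Indistinguishability.* Reveal $\eta$ and $q_0,\dots,q_N$ to the designer. The remaining informative data are two noisy copies of $(a_t,b_t)_{t\le N}$. They equal $\Gamma\theta$ plus Gaussian noise with covariance at least $16\sigma_0^2I$, for a linear operator $\Gamma$. The maps $\theta\mapsto a$ and $\theta\mapsto b$ have absolute row and column sums at most $1$ and $2$, respectively, so $|\Gamma|\le\sqrt{10}<4$.

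These data can thus be simulated from independent observations with laws $\mathcal N(\theta_t,\sigma_0^2)$, by applying $\Gamma$ and adding independent Gaussian noise. By the definition of $p_0$, those observations can in turn be simulated from a record that hides each $\theta_t$ independently with probability $p_0$ and reveals it otherwise.

With probability at least $1-(N+1)(1-p_0)^k\ge1-2/N$, every period meeting $[0,N]$ contains a hidden sign with $o_t=1$. Flip the first such sign in each of these periods. This preserves the distribution of $\theta$ and all revealed signs. It changes $b_t$ by $\pm2/k$ whenever $o_t=2$, and hence negates $q_0,\dots,q_N$. The laws of the data under $f_+$ and $f_-$ are therefore within $2/N$ in total variation.

Finally, $f_\pm(z^*)=(1,1/k,\pm k^{-s})$, and the outputs at times zero and one agree for both systems. By (20), an offset below $k^{-s}$ identifies the system. Averaged over the two systems and over $(\theta,\eta)$, this has probability at most $1/2+1/N$. For large $N$, some system and some exciting realization thus have success probability at most $2/3$. $\blacksquare$

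**Remark 3.** Theorem 4 also applies to every method that knows $g$ and learns $f$ from the inputs and noisy states alone. On the same trajectories with exact outputs, Theorem 2(a) gives an offset that decays polynomially in $N$. Using the outputs to learn the state dynamics therefore reduces the worst-case experiment length for offset $\Delta$ from at least $\exp(c\Delta^{-1/s})$ to a polynomial in $1/\Delta$.

## V. CONCLUSION

For smooth, exponentially detectable systems with accurate outputs, data-based MHE does not need precise offline state measurements. Independent, unbiased, sub-Gaussian measurements of any noise level suffice, given a long and exciting experiment. The resulting offset has the optimal order if $s\ge d+1$ or if the offline trajectory stays in the excited region. The optimal order when neither condition holds remains open, as does the design of a scheme with the same rate and moderate constants.
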